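# An Exponential Gap for Almost All Hyperplanes Spanned by 0/1-Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunkel and Schulz separated their M-closure from the Gomory-Chvátal closure by means of a hyperplane that is spanned by 0/1-points and whose neighboring lattice hyperplane contains no 0/1-point. Their experiments suggested that such hyperplanes are rare. We prove that, as the dimension $n$ grows, almost all hyperplanes spanned by 0/1-points are of this kind. In fact, for almost all of them the nearest $\lfloor 2^{\varepsilon n}\rfloor$ parallel lattice hyperplanes on each side contain no 0/1-point, where $\varepsilon>0$ is a small absolute constant.

## 1. Introduction

Let $ax\le t$ be valid for a polytope $P\subseteq[0,1]^n$, where $a$ has relatively prime integer components. A Gomory-Chvátal cut lowers $t$ to the next integer. An M-cut, introduced by Dunkel and Schulz (2012), lowers it to the next value that $ax$ takes on $\{0,1\}^n$. The associated closures satisfy $M(P)\subseteq P'$, and one would like to know how often the second operation gains anything over the first.

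Dunkel and Schulz turned this into a question about the cube. Let $\mathcal F^n$ consist of the pairs $(a,a_0)\in\mathbb Z^{n+1}$ with $\gcd(a)=1$ whose hyperplane $(ax=a_0)$ contains $n$ affinely independent 0/1-points. They showed that the two closures can differ on a polytope with full-dimensional integer hull only because of a pair in $\mathcal F^n$ for which $(ax=a_0+1)$ contains no 0/1-point. They found that the closures agree on such polytopes for $n\le7$, and they obtained an example for $n=31$ from the matrices of Alon and Vu (1997). Random sampling in dimensions up to 35 produced no example. This led them to suggest that these pairs form a small part of $\mathcal F^n$.

We show that the opposite is true. There is a constant $\varepsilon>0$ such that all but an $o(1)$ fraction of the pairs in $\mathcal F^n$ satisfy
$$|ax-a_0|>2^{\varepsilon n}\qquad\text{for every }x\in\{0,1\}^n\text{ with }ax\ne a_0 .$$
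Consequently, almost every pair in $\mathcal F^n$ yields a knapsack relaxation $P$ with $M(P)\neq P'$.

Later work on M-cuts has addressed other questions. Dash, Günlük, and Lee (2022) studied the polyhedrality of more general closures, and the quadratic bound of Del Pia (2026) on the Chvátal rank implies the bound on the M-rank that Dunkel and Schulz had conjectured.

The work closest to ours concerns random matrices. Odlyzko (1988), Kahn, Komlós, and Szemerédi (1995), and Voigt and Ziegler (2006) studied the vertices of the cube that lie *in* the span of random vertices. We need the fact that a random spanned hyperplane usually contains no additional vertex. We include a short proof but claim no priority, since it also follows from the singularity asymptotics announced by Irmatov (2020). For points *next to* the hyperplane, the relevant estimate is that of Tikhomirov (2020) for nearly singular matrices. Its error term is $(1/2+o(1))^n$, whereas we have to exclude $2^n$ candidate points, so it just fails to decide the question.

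We overcome this obstacle by exposing a row and a column of the matrix together. A small nonzero determinant then gives a point on a modular hyperbola, both of whose coordinates are subset sums. If there were many such points, a small set would be nearly invariant under many elements of $SL_2$, in conflict with the product theorem of Helfgott (2008). Growth in $SL_2$ was applied to modular hyperbolas by Bourgain (2012) and Shkredov (2021), building on Bourgain and Gamburd (2008). In our setting the modulus is itself a random determinant, and the required independence of the group elements has to come from the same random matrix.

Section 2 fixes notation and treats short lattice vectors. Section 3 establishes three arithmetic properties of a random 0/1-matrix, and Section 4 supplies the group theory. The main theorem and its consequence for the M-closure are proved in Section 5. We close with some remarks in Section 6.

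## 2. Random 0/1-Matrices

Throughout, $A$ is a uniformly random matrix in $\{0,1\}^{n\times n}$ and $D:=|\det A|\le n^n$. An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. We always assume that $n$ is sufficiently large. Logarithms are binary. We use the following known facts.

**(R1)** W.h.p., $D\ge n^{n/3}$. This follows from Tao and Vu (2006), since $2^nD$ is distributed as the absolute determinant of a random $\pm1$-matrix of order $n+1$.

**(R2)** W.h.p., the least singular value of $A$ is at least $n^{-0.51}$ (Tikhomirov 2020).

**(R3)** The gcd of the maximal minors of a uniformly random $n\times(n+1)$ 0/1-matrix is positive w.h.p. and bounded in probability. Indeed, the cokernel converges in distribution to a random finite group (Nguyen and Wood 2022).

**(R4)** For each fixed prime $p$, the exponent of $p$ in $D$ is bounded in probability (Wood 2019).

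**(R5)** Let $\lambda\in\mathbb R^n$, and let $x\in\{0,1\}^n$ be uniform. If $\lambda$ has $s$ nonzero entries, then $\lambda x$ takes each value with probability at most $s^{-1/2}$ (Erdős 1945). If $\lambda$ has $s$ distinct entries, this probability is $O(s^{-3/2})$ (Sárközy and Szemerédi 1965).

Our first lemma says that the columns of $A$ generate few vectors with entries $0,\pm1$. The sparse case of its proof is Odlyzko's argument.

**LEMMA 2.1** *W.h.p., the following holds for all integers $1\le g\le n^{0.01}$ and all $\lambda\in\frac1g\mathbb Z^n$. If $A\lambda\in\{0,\pm1\}^n$, then $\lambda$ has at most 15 nonzero entries. If $A\lambda\in\{0,1\}^n$, then it has at most one.*

**Proof.** By (R2), we may assume that $A$ is nonsingular and consider only vectors with $\|g\lambda\|_2\le n^{1.02}$. Let $s$ be the size of the support of a counterexample.

Suppose that $s\le n/100$. Then $\lambda$ is determined by its support, by $s$ rows on which the corresponding columns are independent, and by the entries of $A\lambda$ in these rows. Each remaining row gives an admissible value with probability at most $3/4$. For the first assertion, this follows from (R5), as $s\ge16$. For the second, note that two nonzero numbers have at least three distinct subset sums. The total probability is at most
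$$\sum_{s\le n/100}\binom ns^2 3^s(3/4)^{n-s}=o(1).$$

Now suppose that $s>n/100$. There are at most $n^{(0.4+o(1))n}$ candidates $g\lambda$ with fewer than $n^{0.4}$ distinct entries, and each succeeds with probability at most $(30/\sqrt n)^n$. There are at most $(O(n^{0.52}))^n$ other candidates, and by (R5) each succeeds with probability at most $(O(n^{-0.6}))^n$. A union bound over the candidates and over $g$ finishes the proof. □

The span of 15 columns contains at most $3^{15}$ vectors from $\{0,\pm1\}^n$. Hence, w.h.p.,
$$\text{every coset of }A\mathbb Z^n\text{ contains at most }(3n)^{15}\text{ points of }\{0,1\}^n. \tag{1}$$

## 3. Arithmetic Properties

### 3.1 Kernel Vectors

For $u\in\mathbb Z^n$ and a modulus $m$, define
$$\rho_m(u):=\max_t\ \Pr[\,ux\equiv t \pmod m\,],$$
where $x\in\{0,1\}^n$ is uniform. We need to bound this quantity for kernel vectors of $A$, simultaneously for all prime powers $m$. We use the swapping method of Kahn, Komlós, and Szemerédi (1995), which Maples (2010) adapted to finite fields. As in Nguyen and Wood (2022), the relevant primes are controlled by the fact that they divide a nonzero minor.

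**LEMMA 3.1** *There is a constant $0<\gamma<1$ such that, w.h.p., $A$ is nonsingular and has the following property. If $m$ is a power of a prime $p$, the rank of $A$ modulo $p$ is $n-1$, $Au\equiv0\pmod m$, and $u\not\equiv0\pmod p$, then*
$$\rho_m(u)\le\max\{4/m,\,2^{-\gamma n}\}. \tag{2}$$

**Proof.** We first exclude sparse vectors. Fix $s=\lceil n/100\rceil$ columns. Over any field, a random 0/1-row avoids a given proper subspace with probability at least $1/2$. By Hoeffding's inequality, $\lfloor n/2\rfloor$ rows therefore have rank less than $s$ on these columns with probability at most $e^{-n/5}$.

Apply this over $\mathbb Q$ to the first half of the rows. We obtain a nonzero $s\times s$ minor, which has at most $n^2$ prime divisors. Then apply it to the second half, modulo each of these primes. Since $\binom ns\le e^{0.06n}$, w.h.p. any $s$ columns are independent modulo every prime. Thus we need only consider vectors $u$ with at least $n/100$ nonzero entries modulo $p$.

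Suppose that such a vector violates (2), and write $\rho=\rho_m(u)$. For $t\in\mathbb Z/m$, put
$$S(t):=\sum_i\sin^2(\pi tu_i/m),\qquad E_\sigma:=\{t\mid S(t)\le\sigma\}.$$
The function $\sqrt S$ is subadditive, so the 64-fold sumset of $E_\sigma$ lies in $E_{64^2\sigma}$. The average of $S$ over the subgroup of order $p$ is at least $n/200$. For $0\le\sigma<\sigma_0:=n/(200\cdot64^2)$, the sumset therefore contains 0 but no nontrivial subgroup, and its stabilizer is trivial. Kneser's theorem gives $|E_{64^2\sigma}|\ge64(|E_\sigma|-1)$. With $\theta:=2^{-15}$, Fourier inversion yields
$$\rho\le\frac1m\sum_te^{-S(t)/2}=\frac1{2m}\int_0^\infty e^{-\sigma/2}|E_\sigma|\,d\sigma\le\frac1m+e^{-\sigma_0/2}+\frac1{64m}\sum_te^{-4\theta S(t)} .$$

Let $y$ have independent entries that equal $1$ and $-1$ with probability $\theta/2$ each, and 0 otherwise. Choose $\gamma$ so that $2^{-\gamma n}\ge\max\{4e^{-\sigma_0/2},(1-\theta)^{n/2}\}$. Then
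$$\Pr[uy\equiv0 \pmod m]=\frac1m\sum_t\prod_i\bigl(1-2\theta\sin^2(\pi tu_i/m)\bigr)\ge\frac1m\sum_te^{-4\theta S(t)}\ge32\rho. \tag{3}$$

Call the lattice $\Lambda=\{x\in\mathbb Z^n\mid ux\equiv0\pmod m\}$ of such a pair $(m,u)$ *exceptional*. It determines $m$ and $\rho$. Say that a list of $n$ vectors in $\{0,\pm1\}^n$ *identifies* $\Lambda$ if the vectors lie in $\Lambda$, are independent over $\mathbb Q$, and have rank $n-1$ modulo $p$. A list identifies at most $n^2$ lattices, because $m$ must divide its determinant and, given $m$, the vector $u$ is unique modulo $m$ up to a unit.

Let $y^1,\dots,y^j$ be independent copies of $y$, where $j=\lfloor n/2\rfloor$. A subspace of $\mathbb F_p^n$ of dimension at most $n/2$ contains $y$ with probability at most $(1-\theta)^{n/2}\le\rho$. By (3), the copies lie in $\Lambda$ and are independent modulo $p$ with probability at least $(16\rho)^j$.

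If, in addition, the rows of $A$ identify $\Lambda$, we can add $n-1-j$ rows to the copies to reach rank $n-1$ modulo $p$. One more row gives rank $n$ over $\mathbb Q$. The $j$ unused rows also lie in $\Lambda$. Summing over the choices of these rows, we get
$$\Pr[\text{the rows of }A\text{ identify }\Lambda]\cdot(16\rho)^j\le2^n\rho^j\,\Pr[\mathcal L\text{ identifies }\Lambda],$$
where $\mathcal L$ consists of $y^1,\dots,y^j$ and the first $n-j$ rows of $A$. Hence the rows of $A$ identify some exceptional lattice with probability at most $n^22^n16^{-j}=o(1)$. □

### 3.2 Prime Factors of the Determinant

Call a prime *large* if it exceeds $2^{\gamma n/2}$, and *small* otherwise. Put
$$\beta:=\gamma/3,\qquad k:=\lceil6/\gamma\rceil,\qquad N:=\lfloor n/(3k)\rfloor .$$
We say that $u$ is *spread modulo $p$* if $\rho_p(u)\le2^{-\beta n}$. For a large prime $m=p$, this follows from (2).

**LEMMA 3.2** *W.h.p., the following properties hold:*

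*(i) $D$ has a divisor $q>2^{3n}$ that is a product of at most $k$ large primes, not necessarily distinct.*

*(ii) If $e_p$ denotes the exponent of $p$ in $D$, then the product of $p^{e_p-1}$ over the small prime divisors of $D$ is at most $n$.*

**Proof.** Let $u$ be the vector of cofactors of the last row of $A$, and let $g=\gcd(u)$. Both are determined by the first $n-1$ rows. Let $\mathcal G$ be the event of Lemma 3.1. If $p\nmid g$ and $p^e\mid D$, then $u$ satisfies the hypotheses of that lemma with $m=p^e$. Exposing the last row, we obtain
$$\Pr[\mathcal G,\ p\nmid g,\ p^e\mid D]\le4p^{-e}+2^{-\gamma n}.$$

Multiply by $\log p$ and sum over all small primes $p$ and all $1\le e\le n^2$. The sum is $O(n)$, and the terms with $e\ge2$ contribute $O(1)$. By (R3) and (R4), the contribution to $\log D$ of the primes dividing $g$ is bounded in probability. Markov's inequality now gives (ii). It also shows that, w.h.p., the small primes contribute at most $n\sqrt{\log n}$ to $\log D$.

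By (R1), the large primes then contribute more than $3n$. A minimal product of large prime factors that exceeds $2^{3n}$ proves (i). □

### 3.3 Coordinates in General Position

Next, we show that linearly many coordinates of the kernel vectors avoid any prescribed, exponentially large family of algebraic relations.

**LEMMA 3.3** *For each $n$, fix a family $\mathcal Q$ of at most $2^{\beta n/5}$ polynomials in $\mathbb Z[X_1,\dots,X_n,Y_1,\dots,Y_n]$, of degree at most a constant $\Delta$. W.h.p., $A$ has the following property.*

*Let $\Pi$ be a set of at most $k$ primes, each at most $n^n$. Let $u,v\in\mathbb Z^n$ be spread and satisfy $Au\equiv A^{\mathsf T}v\equiv0$ modulo each $p\in\Pi$. Then there are sets $I,J\subseteq\{1,\dots,n\}$ of size $N$ such that, for all $p\in\Pi$ and all $Q\in\mathcal Q$ involving only the variables $X_I,Y_J$,*
$$Q(u,v)\equiv0\pmod p\quad\Longrightarrow\quad Q\text{ is the zero polynomial modulo }p. \tag{4}$$

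**Proof.** Order the variables as listed. For every $Q\in\mathcal Q$ and every final segment of this order, view $Q$ as a polynomial in that segment and add its coefficients to $\mathcal Q$. The enlarged family is closed under this operation. Its size has grown by a polynomial factor, so it is at most $2^{\beta n/4}$.

Call a set of variables *free* if (4) holds for all $p\in\Pi$ and all members of $\mathcal Q$ in these variables. The empty set is free. Scan $X_1,\dots,X_n$, accept a variable whenever the accepted set remains free, and stop after $N$ acceptances. Then continue in the same way with $Y_1,\dots,Y_n$. We bound the probability that the second scan fails for some $\Pi,u,v$. The first scan is handled identically, using rows in place of columns and omitting the additional coordinates $X_I$.

Each rejected variable $Y_i$ has a witness $(p,Q)$ that violates (4), where $Q$ involves only $Y_i$ and previously accepted variables. Some coefficient of $Q$ with respect to $Y_i$ is a nonzero polynomial modulo $p$. By freeness, this coefficient does not vanish at $(u,v)$ modulo $p$.

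If the scan fails, more than $n-N\ge2kN$ variables are rejected. Thus $2N$ of them have witnesses with the same prime $p$. Consider the common zero set of these $2N$ polynomials in $\overline{\mathbb F}_p^{\,N+n}$, with coordinates $(X_I,Y)$. On the open subset where the chosen coefficients do not vanish, forgetting the $2N$ rejected coordinates is a map with finite fibers. Therefore, $(u_I,v)$ lies on an irreducible component of dimension at most $n-N$.

Now fix $p$, $I$, and the $2N$ polynomials, independently of $A$. Call an irreducible variety *live* if it contains an $\mathbb F_p$-point whose $Y$-part is spread. Start with the list of live components of dimension at most $n-N$. Expose the columns $A_1,\dots,A_n$ one at a time. In step $i$, replace every $W$ in the list by the live components of $W\cap(A_iY=0)$. Consider the potential
$$\sum_W\deg(W)\,2^{\beta n\dim W}.$$
By Bézout's inequality (Heintz 1983), its initial value is at most $\Delta^{2N}2^{\beta n(n-N)}$.

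A live variety is contained in $(A_iY=0)$ with probability at most $2^{-\beta n}$. If it is not contained, the components of the intersection have smaller dimension and total degree at most $\deg(W)$. Each step thus multiplies the expected potential by at most $2\cdot2^{-\beta n}$. The final list is nonempty with probability at most $2^n\Delta^{2N}2^{-\beta nN}$.

If the scan fails with these data, then $(u_I,v)$ survives all steps, so the final list is nonempty. There are at most $n^n2^n2^{\beta nN/2}$ choices of the data. The failure probability is therefore at most $2^{-\beta nN/2+O(n\log n)}=o(1)$. □

## 4. Growth in $SL_2$

A subset $H$ of a group is a *$K$-approximate group* if it is symmetric, contains the identity, and $H^2$ is covered by $K$ translates of $H$. This property passes to homomorphic images and implies $|H^j|\le K^{j-1}|H|$. For a probability measure $\nu$, we write $\|\nu\|^2=\sum_x\nu(x)^2$. We use three known results, in which $p\ge7$ is prime.

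**(G1)** There is an absolute constant $\xi>0$ such that every symmetric generating set $S\subseteq SL_2(\mathbb F_p)$ containing the identity satisfies $S^3=SL_2(\mathbb F_p)$ or $|S^3|\ge|S|^{1+\xi}$ (Helfgott 2008; in this form, Kowalski 2013).

**(G2)** There is an absolute constant $C$ with the following property. Let $\nu$ be a symmetric probability measure on a finite group with $\|\nu*\nu\|>\|\nu\|/K$, where $K\ge2$. Then some $K^C$-approximate group $H$ with $|H|\le K^C\|\nu\|^{-2}$ has a left translate of measure at least $K^{-C}$. This is the weighted Balog-Szemerédi-Gowers theorem (see Tao 2015).

**(G3)** Every proper subgroup of $SL_2(\mathbb F_p)$ is metabelian or has exponent dividing 120. This follows from Dickson's classification (see Tao 2015).

The next lemma passes from primes to the modulus of Lemma 3.2. Lifting arguments of this kind appear, for example, in Bourgain and Varjú (2012).

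**LEMMA 4.1** *For every $j$ there is a constant $C_j$ such that the following holds. Let $q$ be a product of at most $j$ primes, each at least 7. Let $S\subseteq SL_2(\mathbb Z/q)$ be symmetric, contain the identity, and map onto $SL_2(\mathbb F_p)$ for every prime $p\mid q$. Then $S^{C_j}=SL_2(\mathbb Z/q)$.*

**Proof.** We use induction on $j$, the case $j=1$ being trivial. Write $q=q'p$ with $q'>1$. Then $R:=S^{C_{j-1}}$ maps onto $SL_2(\mathbb Z/q')$. It suffices to cover the kernel $\Gamma$ of this reduction by a bounded power of $S$.

If $p\nmid q'$, then $\Gamma\cong SL_2(\mathbb F_p)$, and we let $\Gamma_0$ be its center. If $p\mid q'$, then $\Gamma$ is isomorphic to the additive group of traceless matrices over $\mathbb F_p$, and we let $\Gamma_0$ be trivial.

Suppose that $R^3\cap\Gamma\subseteq\Gamma_0$. For $x,y\in R$, there is a $z\in R$ with $z\equiv xy\pmod{q'}$, and then $z^{-1}xy\in\Gamma_0$. Hence $R\Gamma_0$ is a group, and reduction induces an isomorphism $R\Gamma_0/\Gamma_0\cong SL_2(\mathbb Z/q')$. If $p\nmid q'$, this group maps onto $PSL_2(\mathbb F_p)$, which is not one of its composition factors.

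If $p\mid q'$, then $R$ contains an element $\mathrm{Id}+B$ of order $q'$ with $B\equiv E_{12}\pmod p$, where $E_{12}$ is the matrix unit. As $B^2\equiv0\pmod p$, we have $(\mathrm{Id}+B)^p\equiv\mathrm{Id}+pB\pmod{p^2}$. If $p^e$ is the largest power of $p$ dividing $q'$, it follows that
$$(\mathrm{Id}+B)^{q'}\equiv\mathrm{Id}+q'B\not\equiv\mathrm{Id}\pmod{p^{e+1}}.$$
Both cases are impossible.

Thus $R^3$ contains an element of $\Gamma\setminus\Gamma_0$, and $R^5$ contains its whole orbit under conjugation by $SL_2(\mathbb F_p)$. If $p\nmid q'$, this orbit generates $\Gamma$ and has at least $p$ elements. A bounded number of applications of (G1) then covers $\Gamma$.

If $p\mid q'$, the orbit contains a traceless matrix $B$ with $B_{21}\ne0$. Let $f(t)$ be its conjugate by $\mathrm{Id}+tE_{12}$. Then
$$f(t+1)-f(t)-f(1)+f(0)=-2tB_{21}E_{12}.$$
So signed sums of four elements of the orbit cover the line $\mathbb F_pE_{12}$. Three conjugates of this line span $\Gamma$. □

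We can now run the flattening argument of Bourgain and Gamburd (2008).

**LEMMA 4.2** *For every $\kappa>0$ there is an integer $L=L(k,\kappa)$ such that the following holds for large $n$. Let $q>2^{3n}$ be a product of at most $k$ primes, each at least 7. Let $\mu$ be a symmetric probability measure on $SL_2(\mathbb Z/q)$. Suppose that its reduction modulo each prime $p\mid q$ gives mass at most $2^{-\kappa n}$ to every left coset of every proper subgroup. Then $\|\mu^{*L}\|^2<2^{-7n}$.*

**Proof.** Let $L=2^j$ and $K=2^{4n/j}$, where $j$ is sufficiently large in terms of $k$ and $\kappa$. Suppose that the conclusion fails. Convolution does not increase the norm, so one of the measures $\nu=\mu^{*2^i}$ with $i<j$ satisfies $\|\nu*\nu\|>\|\nu\|/K$ and $\|\nu\|^2\ge2^{-7n}$. Let $H$ be given by (G2). Since $\nu$ is an average of left translates of $\mu$, some left translate of $H$ has $\mu$-measure at least $K^{-C}\ge2^{-\kappa n/2}$.

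By hypothesis, the image $H_p$ of $H$ in $SL_2(\mathbb F_p)$ is therefore a generating set with $|H_p|\ge2^{\kappa n/2}$. For large $j$, we have $|H_p^3|\le K^{2C}|H_p|<|H_p|^{1+\xi}$, so (G1) gives $H_p^3=SL_2(\mathbb F_p)$. Lemma 4.1 now implies
$$q^3/2\le|SL_2(\mathbb Z/q)|=|H^{3C_k}|\le K^{3CC_k+C}\,2^{7n}\le2^{8n},$$
which contradicts $q>2^{3n}$. □

## 5. A Lower Bound on the Gap

### 5.1 Points on a Modular Hyperbola

Bordering $A$ by a column $b$ and a row $(c,d)$ gives
$$\det\begin{pmatrix}A&b\\c&d\end{pmatrix}=d\det A-c\,\mathrm{adj}(A)\,b. \tag{5}$$
We show that, for most columns $b$, no choice of $c$ makes this number congruent to a small nonzero integer modulo $D$.

The idea is that a dense subset of the cube is nearly invariant under adding sparse vectors. The number of these vectors is far larger than the factor by which invariance fails. Lemma 3.3 allows us to retain this advantage in long products of the corresponding matrices.

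**LEMMA 5.1** *There is a constant $\varepsilon_0>0$ such that, w.h.p., the following holds for every integer $r$ with $0<|r|\le2^{\varepsilon_0n}$. At most $2^{(1-2\varepsilon_0)n}$ vectors $b\in\{0,1\}^n$ admit a vector $c\in\{0,1\}^n$ with*
$$c\,\mathrm{adj}(A)\,b\equiv r\pmod D. \tag{6}$$

**Proof.** *Choice of parameters.* Let $L=L(k,\beta/300)$ be given by Lemma 4.2. Choose a constant $0<\delta\le2^{-L}$ that is sufficiently small in terms of $\beta$ and $k$. Then choose $\varepsilon_0$ sufficiently small in terms of $\delta$, $\beta$, and $k$. Put
$$s:=\delta N,\qquad h:=s\log(1/\delta).$$
As $\delta$ is small, we have $6h+1\le\beta n/600$, and there is an odd constant $\ell$ with
$$\beta n/100\le h\ell\le\beta n/50. \tag{7}$$
Let $T$ be the set of vectors in $\{0,\pm1\}^n$ whose support has size between $s/2$ and $2s$. Then $|T|\le(en/s)^{2s}\le2^{3h}$.

Let $F=\mathbb Z^n*\mathbb Z^n$ be the free product, and write $U(t)=\mathrm{Id}+tE_{12}$. Define a homomorphism $\Phi:F\to SL_2(\mathbb Z[X,Y])$ by sending $\tau$ in the first factor to $U(\tau X)$, and $\tau$ in the second factor to $U(\tau Y)^{\mathsf T}$. A *standard word* is a product of $\ell$ elements of $T$, taken alternately from the two factors and beginning with the first.

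The word
$$\omega(x,y):=\bigl[[x^{120},y^{120}],[x^{120},y^{-120}]\bigr]$$
is nontrivial in the free group on $x,y$. By (G3), it is identically trivial on every proper subgroup of $SL_2(\mathbb F_p)$. Let $\mathcal Q$ consist of the entries of the matrices
$$\Phi\bigl(\omega(w_0^{-1}w_1,\,w_0^{-1}w_2)\bigr)-\mathrm{Id}, \tag{8}$$
where $w_0,w_1,w_2$ are standard words. These polynomials have bounded degree, and there are at most $4\cdot2^{9h\ell}\le2^{\beta n/5}$ of them.

From now on, fix a matrix $A$ that satisfies (1) and Lemmas 3.2 and 3.3, and for which Lemma 3.1 holds for both $A$ and $A^{\mathsf T}$. Suppose that the assertion fails for some $r$.

*The hyperbola.* Write $D=D_0D_1$, where $D_1$ is the largest divisor of $D$ that is relatively prime to $r$. All prime factors of $r$ are small. By Lemma 3.2, $D_0\le n|r|$, and the modulus $q$ of that lemma divides $D_1$.

For each prime $p\mid D_1$, congruence (6) shows that $\mathrm{adj}(A)$ has an entry that is nonzero modulo $p$. In particular, $A$ has rank $n-1$ modulo $p$. By Jacobi's identity, all $2\times2$ minors of $\mathrm{adj}(A)$ are divisible by $D$. Working modulo each prime power and applying the Chinese remainder theorem, we find $u,v\in\mathbb Z^n$ with
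$$r^{-1}\mathrm{adj}(A)\equiv uv^{\mathsf T}\pmod{D_1}.$$
Neither vector vanishes modulo a prime factor of $D_1$. Hence $Au\equiv A^{\mathsf T}v\equiv0\pmod{D_1}$. By Lemma 3.1, both are spread modulo every prime factor of $q$. Let $I,J$ be given by Lemma 3.3 for these primes. Congruence (6) implies
$$(uc)(vb)\equiv1\pmod{D_1}.$$

The map $b\mapsto vb$ from $\mathbb Z^n$ to $\mathbb Z/D_1$ is onto, and its kernel consists of $D_0$ cosets of $A\mathbb Z^n$. By (1), it takes each value at most $D_0(3n)^{15}$ times on $\{0,1\}^n$. Keeping one solution for each value, we obtain a set $Z$ of units of $\mathbb Z/D_1$ with
$$|Z|\ge4\cdot2^{(1-4\varepsilon_0)n},$$
and injective maps $c,b:Z\to\{0,1\}^n$ with $u\,c(z)=z$ and $v\,b(z)=z^{-1}$.

We identify $z$ with the projective point $[z:1]=[1:z^{-1}]$ over $\mathbb Z/D_1$. If $c(z)+\tau=c(z')$, then $U(\tau u)$ maps $z$ to $z'$. If $b(z)+\tau=b(z')$, then $U(\tau v)^{\mathsf T}$ does.

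*Approximate invariance.* Let $\tau_I$ be a random vector supported on $I$, obtained as follows. Give each entry in $I$ the values $1$ and $-1$ with probability $\delta/2$ each, independently, and condition on the vector belonging to $T$. By Chernoff's bound, the excluded event has probability at most $2e^{-s/8}$. Each value of $\tau_I$ has probability at most $2(\delta/2)^{s/2}\le2^{-h/2}$. Define $\tau_J$ in the same way, and put $\alpha:=2^{-3s}$.

Let $B\subseteq\{0,1\}^n$ have density $\eta\ge2^{-4\varepsilon_0n}$. Take a uniform point of $\{0,1\}^n$ and flip each coordinate in $I$ independently with probability $\delta$. The transition matrix is positive semidefinite and fixes the constants, so both points lie in $B$ with probability at least $\eta^2$. For small $\varepsilon_0$, at least $\eta^2/2$ of this probability comes from flip sets of size between $s/2$ and $2s$. Given the point and such a flip set, random signs point in the required directions with probability at least $2^{-2s}$. Therefore,
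$$\sum_{x\in B}\Pr[x+\tau_I\in B]\ge2^{-2s-1}\eta|B|\ge2\alpha|B|. \tag{9}$$
The same holds for $\tau_J$.

Repeatedly delete from $Z$ an element $z$ for which
$$\Pr[c(z)+\tau_I\in c(Z)]<\alpha\quad\text{or}\quad\Pr[b(z)+\tau_J\in b(Z)]<\alpha,$$
where $Z$ is the current set. If more than half of the elements were deleted, then at least a quarter would be deleted for the same reason. Let $B$ be the set of their images under the corresponding map, $c$ or $b$. Charge each pair in $B$ to the element deleted first. As $\tau_I$ and $\tau_J$ are symmetric, the sum in (9) would be less than $2\alpha|B|$, which is impossible. Thus at least half of the elements remain, and we call this set $Z$ again.

Draw a standard word whose letters are independent and distributed alternately as $\tau_I$ and $\tau_J$. Apply $\Phi$ and evaluate at $(u,v)$. Let $\mu$ be the distribution of the resulting matrix modulo $q$. It is symmetric, because $\ell$ is odd.

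Let $G$ be the product of $L$ independent such matrices, taken modulo $D_1$. Each letter keeps a given point of $Z$ in $Z$ with probability at least $\alpha$. By (7) and the choice of $\delta$, the matrix $G$ does so with probability at least
$$\alpha^{\ell L}=2^{-3h\ell L/\log(1/\delta)}\ge2^{-\beta n/2}.$$
Hence, with probability at least $2^{-\beta n/2-1}$, it maps at least
$$2^{-\beta n/2-1}|Z|>2k\cdot2^{(1-\beta)n}$$
points of $Z$ into $Z$.

Since $u$ is spread, a residue class modulo a prime $p\mid q$ contains at most $2^{(1-\beta)n}$ elements of $Z$. So three of these points are pairwise incongruent modulo every such prime. A matrix in $SL_2(\mathbb Z/q)$ that fixes three such points is scalar, and there are at most $2^k$ scalar matrices in this group. The three points and their images thus determine $G$ modulo $q$ up to $2^k$ possibilities.

Consequently, $\mu^{*L}$ gives mass at least $2^{-\beta n/2-1}$ to a set of at most $2^{6n+k}$ matrices. By the Cauchy-Schwarz inequality,
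$$\|\mu^{*L}\|^2\ge2^{-\beta n-2-6n-k}\ge2^{-7n}. \tag{10}$$

*Cosets of proper subgroups.* It remains to verify the hypothesis of Lemma 4.2. Fix a prime $p\mid q$ and a left coset of a proper subgroup of $SL_2(\mathbb F_p)$. Let $\mathcal W$ be the set of standard words, with letters supported alternately on $I$ and $J$, that evaluate to an element of this coset. Assume that $\mathcal W$ contains a word $w_0$.

For $w_1,w_2\in\mathcal W$, the matrix (8) vanishes at $(u,v)$ modulo $p$. By (4), it vanishes identically modulo $p$. We claim that $\omega(w_0^{-1}w_1,w_0^{-1}w_2)$ is trivial in $F$. Otherwise, its reduced form has $j\ge1$ syllables, whose entries are bounded in terms of $\ell$. The homogeneous part of degree $j$ of its image under $\Phi$ is then a matrix unit times a product of $j$ linear forms. These forms are nonzero modulo the large prime $p$, a contradiction.

By the theorems of Kurosh and Grushko (see Lyndon and Schupp 1977), two elements of $F$ either commute or freely generate a free group. Moreover, every abelian subgroup of $F$ is cyclic or conjugate into a factor. Hence $w_0^{-1}\mathcal W$ generates an abelian subgroup. Each element of $w_0^{-1}\mathcal W$ has at most $2\ell$ syllables, all of which belong to $T\cup(T-T)$.

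If the subgroup is conjugate into a factor, its nontrivial elements have reduced form $y\tau y^{-1}$ for a fixed $y$. Then $|\mathcal W|\le2|T|^2$. Otherwise it is cyclic, and the $j$th power of its generator has at least $2|j|$ syllables. Then $|\mathcal W|\le2\ell+1$. In both cases, the coset has mass at most
$$2^{6h+1}\cdot2^{-h\ell/2}\le2^{-\beta n/300}.$$
Lemma 4.2 applies and contradicts (10). □

### 5.2 Comparison of the Two Closures

We are now ready for the main result.

**THEOREM 5.1** *There is a constant $\varepsilon>0$ such that, w.h.p., $n$ independent uniform points of $\{0,1\}^n$ span a hyperplane $(ax=a_0)$, with $(a,a_0)\in\mathcal F^n$, for which every other point $x\in\{0,1\}^n$ satisfies*
$$|ax-a_0|>2^{\varepsilon n}.$$
*Moreover, all but an $o(1)$ fraction of the pairs in $\mathcal F^n$ have exactly $n$ 0/1-points on their hyperplane and satisfy this inequality at all remaining 0/1-points.*

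**Proof.** We prove the first statement in dimension $n+1$. Coordinate flips preserve the assertion, so we may assume that the first point is the origin. The other points are the rows of a uniformly random matrix $V=(A\;\,b)$. W.h.p., $A$ is nonsingular and, by (R3), the gcd $g$ of the maximal minors of $V$ is at most $n^{0.01}$. Let $a$ be the primitive integer normal of the row space. For $x=(c,d)\in\{0,1\}^{n+1}$, the determinant (5) equals $\pm g\cdot ax$.

Suppose that $ax=0$. Then $x=\lambda V$ for some $\lambda$, and Cramer's rule shows that $g\lambda$ is integral. By Lemma 2.1, applied to $A^{\mathsf T}$, w.h.p. every such $\lambda$ has at most one nonzero entry. So $x$ is one of the chosen points.

Suppose that $0<|g\cdot ax|\le2^{\varepsilon_0n}$. Then $(b,c)$ satisfies (6) for some $r$ with $0<|r|\le2^{\varepsilon_0n}$. For a matrix $A$ satisfying Lemma 5.1, the probability that $b$ admits such a pair $(r,c)$ is at most $2\cdot2^{\varepsilon_0n}\cdot2^{-2\varepsilon_0n}=o(1)$. This proves the first statement with $\varepsilon=\varepsilon_0/2$.

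In dimension $n$, it follows that $(1-o(1))\binom{2^n}{n}$ sets of $n$ points have the stated property. They span distinct hyperplanes, since none of these hyperplanes contains a further 0/1-point. There are at most $\binom{2^n}{n}$ spanned hyperplanes altogether, and each corresponds to two pairs in $\mathcal F^n$. The second statement follows. □

The argument that Dunkel and Schulz applied to their 31-dimensional example now applies to almost every pair.

**COROLLARY 5.1** *For all but an $o(1)$ fraction of the pairs $(a,a_0)\in\mathcal F^n$, the following holds for every integer $1\le t\le2^{\varepsilon n}$. The polytope $P=[0,1]^n\cap(ax\le a_0+t)$ has a full-dimensional integer hull $P_I$, and $ax\le a_0$ is an M-cut for $P$ that defines a facet of $P_I$ but is not valid for $P'$. In particular, $M(P)\ne P'$.*

**Proof.** Take a pair as in Theorem 5.1. Its hyperplane contains only $n$ vertices of the cube, so it does not define a facet of the cube. Hence there are 0/1-points strictly on both sides of it, and those above it satisfy $ax>a_0+t$. It follows that $\max\{ax\mid x\in P\}=a_0+t$, that the corresponding M-cut is $ax\le a_0$, and that this cut defines a facet of the full-dimensional polytope $P_I$.

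If the cut were valid for $P'$, it would define a facet of $P'$. Since finitely many Gomory-Chvátal cuts describe $P'$ (Schrijver 1980), it would be a positive multiple of one of them. But a Gomory-Chvátal cut with normal $ja$, for a positive integer $j$, has right-hand side at least $j(a_0+t)$. □

## 6. Concluding Remarks

Our results are asymptotic, and the constant $\varepsilon$ that the proof provides is extremely small. They are therefore consistent with the experiments of Dunkel and Schulz, for which there is also a heuristic explanation. The determinant of a random 0/1-matrix of order $n$ has root mean square $\sqrt{(n+1)!}/2^n$. One should expect gaps to become common only when this scale exceeds the number $2^n$ of candidate points. That happens for the first time at $n=37$, just beyond the dimensions they sampled.

We have not determined the typical size of the gap. Hadamard's inequality bounds it by $n^{n/2}$, and our proof, which treats each value of $r$ separately, cannot go beyond an exponential lower bound. The heuristic above points to the upper end of this range.

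**CONJECTURE:** For all but an $o(1)$ fraction of the pairs $(a,a_0)\in\mathcal F^n$, the least nonzero value of $|ax-a_0|$ on $\{0,1\}^n$ is $n^{(1/2-o(1))n}$.
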